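# A Sharp Precision Threshold for Privacy in Event Detection: Two Honest Sensors, Diffuse Priors, Almost All Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event detection protocol of Wang and Wong, the fusion center learns the sum of the sensors' square-root types, each rounded to $m$ bits. Their privacy theorem compares an attacker with a guesser who knows this sum. This paper asks how well that guesser can do. The alphabet size $r$ and the network size are fixed, and each sensor takes $t$ samples. The prior on the honest sensors' types is assumed to be at most a constant multiple of the uniform one.

For two honest sensors and $r\ge3$, we prove a sharp threshold at $m=(2-2/r)\log_2t$, valid for all $t$ outside a set of density zero. If $m$ is smaller by any fixed factor, the probability of locating either square-root type within a fixed distance $\tau$ is $O(\tau^{r-2})$. This order is already reached with $\log_2(1/\tau)+O(1)$ bits. If $m$ is larger by any fixed factor, a polynomial-time attacker recovers the unordered pair of types exactly, with probability tending to one. For any fixed number of honest sensors, and with no exceptional $t$, a sufficiently large multiple of $\log_2t$ bits also permits exact recovery up to order.

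**Index Terms.** Privacy protection, event detection, secure aggregation, sums of square roots, all-or-nothing threshold.

## I. Introduction

Wang and Wong [1] consider $K$ sensors that detect an event by testing whether their measurement distributions are close to one another. Each sensor rounds the square root of its type to $m$ bits and hides the result with a zero-modulo-sum mask. The fusion center adds the messages and computes the Hellinger diameter from the sum. The resulting test attains the best type-I error exponent when the type-II error must vanish.

Their privacy guarantee is relative. If at least two sensors are honest, that is, do not collude with the attacker, then no efficient attacker does much better than a guesser who knows the colluders' types and the honest sensors' sum [1, Theorem 7]. The guesser's success probability is not bounded from above there. In this paper, we ask how far this guarantee can be improved to an absolute one. The answer depends on the word length $m$, which in [1] is a sufficiently large $O(\log t)$.

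### A. Precision threshold

Suppose that the prior on the honest sensors' types is diffuse (Assumption 1), and let $m\approx\kappa\log_2t$. Two sensors have about $t^{2(r-1)}$ pairs of types, and their rounded sum takes at most about $t^{r\kappa}$ values. Exact recovery is therefore impossible when $\kappa$ is below
$$\kappa_*=2-\frac2r .$$

This count does not show that recovery is possible above $\kappa_*$. It also does not show that anything is protected below $\kappa_*$, since all the pairs consistent with a sum might be close to one another. Theorem 3 settles both questions for two honest sensors, for $r\ge3$, and for all $t$ outside a set of density zero.

* Below $\kappa_*$, all the bits beyond a constant number improve the chance of a fixed-accuracy estimate by at most a constant factor.
* Above $\kappa_*$, the sum reveals both types exactly, up to order, with probability tending to one.

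Theorem 8 treats any fixed number $h$ of honest sensors, under the same prior assumption and for all large $t$. Exact recovery up to order fails for $\kappa<h(1-1/r)$ and succeeds for $\kappa\ge4^h$. If $K\ge3$, all sensors are honest, and $\kappa$ is a large enough constant, then the scalar decision statistic alone reveals all the types up to relabeling of sensors and symbols.

### B. Leakage through the output

Secure aggregation [2] hides everything except a sum. The information carried by that sum has been studied for federated learning [3], and the leakage of maxima and medians is studied in [4]. A formulation of distributed testing in which only the hypothesis may be learned is given in [5].

It is known that the low-order bits of an approximate output can expose its inputs [6], [7]. It is also known that a single high-precision linear measurement can determine a discrete vector [8]. The term "all-or-nothing" comes from sparse regression [9]. The results in [8], [9] use random measurement coefficients, whereas the encoder in our problem is the fixed map $n\mapsto\sqrt n$. We know of no earlier precision threshold for the protocol of [1].

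### C. Sums of square roots

Theorem 8 uses two classical tools: the linear independence of square roots [10], and the norm bound for a nonzero sum of radicals [11]. These give precisions far above $\kappa_*$.

The main external input to Theorem 3 is the bound of Robert and Sargos [12] on the number of near solutions of $\sqrt a+\sqrt b=\sqrt{a'}+\sqrt{b'}$. That bound concerns one symbol, and its critical exponent is $\kappa=2$. For $\kappa<2$, one coordinate of the sum typically leaves polynomially many candidates. The wrong ones must be eliminated by the requirement that each sensor's counts add up to $t$. We show that this happens at the rate predicted by counting. To do so, we bound the Fourier transform of the set of near solutions and its concentration on lines parallel to $(1,1,1,1)$.

Our Fourier estimate uses the van der Corput transform inside a fourth moment, an idea taken from [12]. It passes through a shifted form of the Robert–Sargos bound. Shifted forms were obtained by Ghosh and Kumaraswamy [13]. We derive the case we need, uniformly in the shift. Exponential sums are applied to sums of square roots modulo one in [14], [15].

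## II. Notation and Assumptions

### A. Basic Notation

The measurement alphabet $\mathcal X$ has $r\ge2$ symbols. Of the $K$ sensors, those numbered $1,\dots,h$ are honest, and the others collude with the attacker. The numbers $r$ and $K$ are fixed while $t$ grows.

We describe a type by its vector of counts, which belongs to
$$\mathcal A_t=\Big\{a\in\mathbb Z_{\ge0}^{\mathcal X}:\ \sum_xa(x)=t\Big\}.$$
The random count vector of sensor $k$ is $A_k$. The *square-root type* of $a\in\mathcal A_t$ is the unit vector $u(a)=\big(\sqrt{a(x)/t}\big)_{x\in\mathcal X}$. The Euclidean distance $|u(a)-u(b)|$ is $\sqrt2$ times the Hellinger distance between the two types.

We write $e(y)=e^{2\pi iy}$. The notation $F\ll G$ means $F=O(G)$, and $F\asymp G$ means $F\ll G\ll F$. When a large parameter $T$ is present, $F\lesssim G$ means that $F\ll_\eta T^\eta G$ for every $\eta>0$. The density of a set of integers is its natural density.

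### B. Fixed-point Aggregate

As in [1], fix a modulus $N>K$. A word length $m=m(t)\ge1$ gives the step size $\varepsilon=N2^{-m}$. The quantizer is a public deterministic map $q:\mathcal A_t\to\varepsilon\mathbb Z^r$. The only property of it that we use is
$$\|q(a)-u(a)\|_\infty\le\varepsilon. \tag{1}$$

The masks in [1] cancel, and the sum does not wrap around because $N>K$. By adding the public messages and subtracting the colluders' contributions, the attacker therefore obtains the *aggregate*
$$\Sigma=\sum_{k=1}^hq(A_k).$$
An *estimator* is any randomized function of $\Sigma$ and the colluders' types. The guesser in [1, Theorem 7] is an estimator in this sense.

### C. Prior Assumption

The privacy analysis in [1] treats the sensors' distributions as random. We assume that they are uncertain in every direction.

**Assumption 1 (Diffuse prior).** There is a constant $C_0$ such that, for every $t$ and conditionally on any value of the colluders' types, every value of $(A_1,\dots,A_h)$ has probability at most $C_0t^{-h(r-1)}$.

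For example, condition on the colluders' data. Suppose that the honest sensors' distributions then have a uniformly bounded joint density, and that these sensors sample independently given their distributions. Assumption 1 follows, because a uniformly random distribution produces a count vector that is uniform on $\mathcal A_t$. The assumption excludes priors under which the distributions lie in a lower-dimensional family.

## III. Two Honest Sensors

### A. Main Result

Throughout this section, $h=2$. The aggregate is symmetric in the two sensors, so we measure recovery up to order.

**Definition 2.** For $\tau>0$, let $P_\tau(t)$ be the supremum, over all estimators, of the probability of producing a point of $\mathbb R^r$ within distance $\tau$ of $u(A_1)$ or of $u(A_2)$.

The *max-min decoder* lists all $(a,b)\in\mathcal A_t^2$ with $q(a)+q(b)=\Sigma$. It outputs one whose smallest count is as large as possible.

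This decoder needs no knowledge of the prior. With the rounding of [1], it runs in time polynomial in $t$ and $m$.

**Theorem 3.** *Let $h=2$, let Assumption 1 hold, and put $\kappa_*=2-2/r$. There are constants $C_1,c_1>0$, depending only on $r$ and $C_0$, such that the following hold.*

*(i) Let $r\ge2$, and let $m\ge\kappa\log_2t$ for a fixed $\kappa>\kappa_*$. The probability that the max-min decoder outputs $(A_1,A_2)$ or $(A_2,A_1)$ tends to one along a set of $t$ of density one.*

*(ii) Let $r\ge3$, and let $m\le\kappa\log_2t$ for a fixed $\kappa<\kappa_*$. For every fixed $\tau\in(0,1)$,*
$$P_\tau(t)\le C_1\tau^{r-2}$$
*for all $t$ outside a set of density zero.*

*(iii) Let $r\ge3$ and $\tau\in(0,1)$. For all large $t$, if $\varepsilon\le c_1\tau$, then $P_\tau(t)\ge c_1\tau^{r-2}$.*

Part (i) limits any improvement of [1, Theorem 7], without contradicting it. An attacker who runs the decoder and orders its output at random wins the type estimation experiment of [1] at radius zero. She does so with probability $1/2-o(1)$ along a set of $t$ of density one, whatever encryption scheme is used.

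Part (ii) supplies an absolute bound on the guesser, and part (iii) shows that its order is exact. For large $t$, the quantizer is injective once $m\ge\kappa\log_2t$ with $\kappa>1$. Thus, for $r\ge3$, both regimes are compatible with the requirement in [1] that rounding should not merge many types.

The proof compares two pairs of count vectors symbol by symbol. The constraints on their totals turn the number of collisions into an $r$-fold convolution on $\mathbb Z^4$. We split each factor into a coarse part and a part with a small Fourier transform.

### B. Useful Lemmas

Fix $c\in(0,1)$, let $T$ be large, and put $I=[cT,2T]\cap\mathbb Z$. Implied constants in this subsection may depend on $c$. For $\gamma=(a,b,a',b')\in I^4$, define
$$\Delta(\gamma)=\frac{\sqrt a+\sqrt b-\sqrt{a'}-\sqrt{b'}}{\sqrt T}.$$
Call $\gamma$ *diagonal* if $(a',b')$ equals $(a,b)$ or $(b,a)$.

Let $\mathbf 1=(1,1,1,1)$. A *line* is a coset of $\mathbb Z\mathbf 1$ in $\mathbb Z^4$. For a finitely supported function $g$ on $\mathbb Z^4$, put $\hat g(\theta)=\sum_\gamma g(\gamma)e(\theta\cdot\gamma)$ and
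$$\|g\|_{\rm F}=\sup_\theta|\hat g(\theta)|,\qquad \|g\|_{\rm L}^2=\sum_{\text{lines }\ell}\Big|\sum_{\gamma\in\ell}g(\gamma)\Big|^2 .$$
Finally, let
$$\Lambda(g_1,\dots,g_r)=\sum_{t\in\mathbb Z}(g_1*\dots*g_r)(t\mathbf 1).$$

**Lemma 4.** *For any two distinct indices $i,j$,*
$$|\Lambda(g_1,\dots,g_r)|\le\|g_i\|_{\rm L}\|g_j\|_{\rm L}\prod_{x\ne i,j}\|g_x\|_{\rm F}.$$

*Proof.* The dual group of $\mathbb Z^4/\mathbb Z\mathbf 1$ is $H=\{\theta\in(\mathbb R/\mathbb Z)^4:\theta\cdot\mathbf 1=0\}$. With normalized Haar measure, $\Lambda=\int_H\prod_x\hat g_x$ and $\int_H|\hat g|^2=\|g\|_{\rm L}^2$. Apply the Cauchy–Schwarz inequality to the factors $i$ and $j$. ∎

**Lemma 5.** *Let $W\ge1$, and let $\gamma\in I^4$ satisfy $|\Delta(\gamma)|\le W/T^2$. Put*
$$p=a+b-a'-b',\quad d=a-b,\quad d'=a'-b',\quad \omega=(\sqrt a+\sqrt b)^2 .$$
*Then $|2p\omega-(d^2-d'^2)|\ll W$. If $p=0$ and $\gamma$ is not diagonal, then $0<|d^2-d'^2|\ll W$ and $|d|\ll W$.*

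*Proof.* Let $\omega'=(\sqrt{a'}+\sqrt{b'})^2$. Subtracting the identities $2(a+b)=\omega+d^2/\omega$ and $2(a'+b')=\omega'+d'^2/\omega'$ gives
$$2p=\frac{d^2-d'^2}{\omega}+(\omega-\omega')\Big(1-\frac{d'^2}{\omega\omega'}\Big).$$
Here $\omega\asymp\omega'\asymp T$, $|d'|\le2T$, and $|\omega-\omega'|\ll T|\Delta|\le W/T$. This proves the first claim.

If $p=0$ and $|d|=|d'|$, then $\gamma$ is diagonal. If $|d|\ne|d'|$, then $|d^2-d'^2|\ge|d|+|d'|$. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 6.** *Let $J\subseteq I$ be an interval, let $\varphi\in\mathbb R$, and put $f(y)=\sum_{n\in J}e(y\sqrt{n/T}-\varphi n)$. Uniformly in $J$ and $\varphi$,*
$$|f(y)|\ll\frac{T}{\sqrt{1+|y|}}\quad(|y|\le T),\qquad \int_{Y\le|y|\le2Y}|f(y)|^4\,dy\lesssim T^2Y\quad(Y\ge T).$$

**Lemma 7.** *Let $1\le R\le T$, $\delta=R/T^2$, and $\psi(s)=e^{-\pi s^2}$. On a product of four intervals in $I$, define*
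$$\mu=\psi(\Delta/\delta),\qquad\lambda=\delta T\,\psi(T\Delta),\qquad D=1\{\gamma\text{ is diagonal}\},$$
*and let all three functions vanish elsewhere. Then, uniformly in $R$ and in the intervals,*
$$\|\mu-\lambda\|_{\rm F}\lesssim T^2,\qquad\|\lambda\|_{\rm F}\lesssim T^2R,\qquad\|D\|_{\rm F}\ll T^2, \tag{2}$$
$$\|\mu-D\|_{\rm L}\lesssim TR^{1/2},\qquad\|\lambda\|_{\rm L}\lesssim T^{1/2}R,\qquad\|D\|_{\rm L}\ll T^{3/2}. \tag{3}$$

The function $\mu$ counts collisions in one symbol at resolution $\delta$, and $\lambda$ is its coarse approximation. The parameter $R$ is the number of candidates that one symbol is expected to leave.

### C. Proof of Theorem 3(i)

Decreasing $\kappa$ weakens the hypothesis, so assume $\kappa_*<\kappa<2$. Consider $t\in(T,2T]$, and set
$$\delta=6NT^{-\kappa},\qquad R=\delta T^2\asymp T^{2-\kappa}.$$
Since $1<\kappa<2$, we have $1\le R\le T$ for large $T$. Let $\mu,\lambda,D$ be the functions of Lemma 7 on $I^4$.

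By Assumption 1, the probability that some count is below $cT$ is $O(c+1/T)$, with a constant independent of $c$. Suppose that all counts of the true pair $(a,b)$ lie in $I$ and that the decoder errs. Its output $(a',b')$ has the same aggregate and differs from both $(a,b)$ and $(b,a)$. By the max-min rule, all its counts also lie in $I$.

Put $\gamma_x=(a(x),b(x),a'(x),b'(x))$. By (1),
$$|\Delta(\gamma_x)|\le4\varepsilon\sqrt{t/T}\le\delta\quad\text{for all }x,\qquad\sum_x\gamma_x=t\mathbf 1. \tag{4}$$
We count the triples $(t,a,b)$ for which such a pair $(a',b')$ exists. We distinguish cases by the number $j$ of non-diagonal $\gamma_x$.

*Case $j=0$.* The pair $(a',b')$ arises by exchanging $a(x)$ and $b(x)$ on a nonempty proper subset $\mathcal Y\subset\mathcal X$. Then $\sum_{x\in\mathcal Y}(a(x)-b(x))=0$. This equation has $O(T^{2r-3})$ solutions in $\mathcal A_t^2$, so there are $O(T^{2r-2})$ triples.

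*Case $j=1$.* The quantity $p$ of Lemma 5 vanishes at each diagonal symbol, and its sum over all symbols is zero. Hence it vanishes at the non-diagonal symbol $x$ as well. Lemma 5 gives $|a(x)-b(x)|\ll R$, so there are $O(T^{2r-2}R)$ triples.

*Case $j\ge2$.* Fix the set of non-diagonal symbols. By (4), the number of triples is $\ll\Lambda(g_1,\dots,g_r)$, where $g_x=\mu-D$ on that set and $g_x=D$ elsewhere.

Write $\mu-D=\lambda+\nu$. Since $\nu=(\mu-\lambda)-D=(\mu-D)-\lambda$ and $R\le T$, Lemma 7 gives
$$\|\nu\|_{\rm F}\lesssim T^2,\qquad \|\nu\|_{\rm L}\lesssim TR^{1/2},\qquad\|\lambda\|_{\rm L}\lesssim TR^{1/2}.$$
Expand $\Lambda$, and consider a term with exactly $i$ factors $\lambda$. If $i\ge2$, apply Lemma 4 with two of these factors in the norm $\|\cdot\|_{\rm L}$. The term is
$$\lesssim(T^{1/2}R)^2(T^2R)^{i-2}T^{2(r-i)}=T^{2r-3}R^i. \tag{5}$$
If $i\le1$, use $\|\cdot\|_{\rm L}$ for any two of the $j$ factors that are $\lambda$ or $\nu$. The term is $\lesssim T^2R\cdot T^{2(r-2)}=T^{2r-2}R$.

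Each pair has probability $O(T^{-2(r-1)})$. Adding the three cases gives, for every $\eta>0$,
$$\frac1T\sum_{T<t\le2T}\Pr(\text{decoder errs at }t)\le O(c)+O_{c,\eta}\Big(T^\eta\Big(\frac{R^r}{T^2}+\frac RT\Big)\Big).$$
The condition $\kappa>\kappa_*$ is exactly $r(2-\kappa)<2$. Hence the last term tends to zero when $\eta$ is small.

Letting $T\to\infty$ and then $c\to0$ shows that the averages of the error probability tend to zero. A nonnegative sequence with this property tends to zero along a set of density one. ∎

### D. Proof of Theorem 3(ii)

It suffices to bound the probability of locating $u(A_1)$, since the same argument applies to $A_2$. Condition on the colluders' types and on the estimator's randomness. The estimate is then a function $\hat u(\Sigma)$.

Let $t\in(T,2T]$, and take $c=\tau^r$ in the definition of $I$. For large $T$, the event that some count lies outside $I$ has probability $O(\tau^r)$, and we discard it. The implied constants in Steps 1 and 2 depend only on $r$ and $C_0$.

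*Step 1: Smoothing.* Put $z(a)=\big(\sqrt{a(x)/T}\big)_x$ and $\zeta=\sqrt{t/T}\in(1,\sqrt2]$, so that $z(a)=\zeta u(a)$.

Consider the finite family of cubes $B=\prod_x[3\tau j_x,3\tau j_x+6\tau]$ with integers $0\le j_x\le1/\tau$. Every subset of $[0,\sqrt2]^r$ of diameter at most $3\tau$ lies in one of them. Hence, for each aggregate value $\sigma$, there is a cube $B(\sigma)$ such that success with $\Sigma=\sigma$ implies $z(A_1)\in B(\sigma)$.

Let $\mathcal P_B(t)$ be the set of pairs $(a,b)\in\mathcal A_t^2$ with all counts in $I$ and with $z(a)\in B$. For $\rho>0$ and $s\in\mathbb R^r$, define
$$\Psi_\rho(s)=\rho^{-r}e^{-\pi|s|^2/\rho^2},\qquad g_{B,\rho}(s)=T^{-2(r-1)}\sum_{(a,b)\in\mathcal P_B(t)}\Psi_\rho\big(s-z(a)-z(b)\big).$$

The cells $\zeta(\sigma+[0,\varepsilon)^r)$ of the possible aggregates are disjoint. Each has volume at least $\varepsilon^r$, and all lie in a bounded set $\Omega$ depending only on $r$ and $N$. If $(a,b)$ has aggregate $\sigma$, then (1) gives $\Psi_\varepsilon(s-z(a)-z(b))\gg\varepsilon^{-r}$ throughout the cell of $\sigma$.

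By Assumption 1, the probability of success with $\Sigma=\sigma$ is therefore at most a constant times the integral of $g_{B(\sigma),\varepsilon}$ over that cell. Put $\rho=\max(\varepsilon,1/T)$. Summing over $\sigma$, the probability of success is
$$\ll\int_\Omega\max_Bg_{B,\varepsilon}\ \le\ \int_{\mathbb R^r}\max_Bg_{B,\rho}+\sum_B\int_\Omega|g_{B,\varepsilon}-g_{B,\rho}|. \tag{6}$$

*Step 2: The coarse term.* The points $z(a)$, for $a\in\mathcal A_t$, lie on the sphere of radius $\zeta$ and are at least $1/(3T)$ apart. The open caps of radius $1/(6T)$ around them are disjoint. Each cap has normalized area $\gg T^{-(r-1)}$. Also, $\Psi_\rho(s)\ll\Psi_{2\rho}(s')$ whenever $|s-s'|\le\rho$.

Let $U,V$ be independent uniform unit vectors in $\mathbb R^r$, and let $B^+$ be the $\tau$-neighborhood of $B$. For large $T$, comparison with the caps gives
$$g_{B,\rho}(s)\ll\mathbb E\big[1\{\zeta U\in B^+\}\,\Psi_{2\rho}(s-\zeta(U+V))\big]. \tag{7}$$

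For $0<|w|<2$, put $\ell(w)=\sqrt{1-|w|^2/4}$. The inner product $\langle U,V\rangle$ has density proportional to $(1-y^2)^{(r-3)/2}$ on $(-1,1)$, and $|U+V|^2=2+2\langle U,V\rangle$. By rotation invariance, $U+V$ therefore has density proportional to $\ell(w)^{r-3}/|w|$.

Given $U+V=w$, the vector $U$ is uniform on the $(r-2)$-dimensional sphere
$$S(w)=\{w/2+\ell(w)v:\ |v|=1,\ v\perp w\}. \tag{8}$$
The set $B^+$ has diameter $O(\tau)$, so the conditional probability that $\zeta U\in B^+$ is $\ll(\tau/\ell(w))^{r-2}$. Thus (7) gives
$$g_{B,\rho}(s)\ll\tau^{r-2}\int_{|w|<2}\frac{\Psi_{2\rho}(s-\zeta w)}{|w|\,\ell(w)}\,dw .$$
The right side does not depend on $B$, and $1/(|w|\ell(w))$ is integrable on $|w|<2$. Hence
$$\int_{\mathbb R^r}\max_Bg_{B,\rho}\ll\tau^{r-2}. \tag{9}$$

*Step 3: The fine term.* The last sum in (6) vanishes if $\varepsilon\ge1/T$. Otherwise $\rho=1/T$, and $\varepsilon$ takes one of $O(\log T)$ values, each at least $N(2T)^{-\kappa}$. Fix one such value $\delta$ and one cube $B$. Then $R=\delta T^2$ satisfies $T^{2-\kappa}\ll R\le T$.

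For every integer $t$, now without the restriction $T<t\le2T$, define
$$F_t(y)=\sum_{(a,b)\in\mathcal P_B(t)}e\big(\langle y,z(a)+z(b)\rangle\big),$$
$$\mathcal E_t=T^{-4(r-1)}\int_{\mathbb R^r}\big(e^{-\pi\delta^2|y|^2}-e^{-\pi|y|^2/T^2}\big)|F_t(y)|^2\,dy .$$
The difference of exponentials lies in $[0,1]$, so it dominates its own square. Thus every $\mathcal E_t$ is nonnegative, and Plancherel's theorem gives
$$\|g_{B,\delta}-g_{B,1/T}\|_2^2\le\mathcal E_t. \tag{10}$$

The conditions $z(a)\in B$ and $a(x)\in I$ say that each $a(x)$ lies in an interval $J_x\subseteq I$ that does not depend on $t$. Let $\mu_x,\lambda_x$ be the functions of Lemma 7 on $J_x\times I\times J_x\times I$. Expanding $|F_t|^2$ and evaluating the Gaussian integrals gives
$$\sum_t\mathcal E_t=T^{-4(r-1)}\delta^{-r}\big[\Lambda(\mu_1,\dots,\mu_r)-\Lambda(\lambda_1,\dots,\lambda_r)\big]. \tag{11}$$

Write $\mu_x=\lambda_x+\nu_x$. Lemma 7 gives $\|\nu_x\|_{\rm F}\lesssim T^2$ and $\|\nu_x\|_{\rm L}\lesssim T^{3/2}$. The bracket in (11) expands into terms with $i\le r-1$ factors $\lambda_x$. Lemma 4 bounds them as follows.

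* If $i\ge2$, the term is $\lesssim T^{2r-3}R^{r-1}$, as in (5).
* If $i=1$, the term is $\lesssim T^{1/2}R\cdot T^{3/2}\cdot T^{2(r-2)}=T^{2r-2}R$.
* If $i=0$, the term is $\lesssim T^3\cdot T^{2(r-2)}=T^{2r-1}$.

The factor in front of the bracket equals $T^{4-2r}R^{-r}$. Therefore
$$\frac1T\sum_t\mathcal E_t\lesssim\frac1R+\frac{T}{R^{r-1}}+\frac{T^2}{R^r}.$$
Since $2-\kappa>2/r$ and $r\ge3$, the right side is bounded by a negative power of $T$.

Sum this bound over the cubes and over the $O(\log T)$ values of $\delta$, and apply Markov's inequality. For all but $o(T)$ values of $t\in(T,2T]$, all the quantities $\mathcal E_t$ are uniformly $o(1)$. For those $t$, (10) and the Cauchy–Schwarz inequality on $\Omega$ show that the last sum in (6) is $o(1)$.

Combining this with (9), and letting $T$ run over the powers of two, proves (ii). ∎

### E. Proof of Theorem 3(iii)

By Assumption 1, there is $c_2=c_2(r,C_0)>0$ such that, for large $t$, the event $|u(A_1)-u(A_2)|\ge c_2$ has probability at least $1/2$. On this event, $w=u(A_1)+u(A_2)$ satisfies $2\le|w|^2\le4-c_2^2$, and $u(A_1)$ lies on the sphere $S(w)$ of (8).

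In a neighborhood of this range of $w$, the sphere $S(w)$ is a Lipschitz function of $w$ in Hausdorff distance. By (1), $|\Sigma-w|\le2\sqrt r\,\varepsilon$. If $c_1$ is small enough, $S(\Sigma)$ is therefore defined and contains a point within $\tau/2$ of $u(A_1)$.

The sphere $S(\Sigma)$ has dimension $r-2$ and radius at most one. A uniformly random point on it is thus within $\tau$ of $u(A_1)$ with probability $\gg\tau^{r-2}$. ∎

## IV. Larger Networks

### A. Main Result

More honest sensors raise the precision needed for exact recovery, but it remains of order $\log t$. We also consider an observer who sees only the decision statistic of [1],
$$\tilde d=K^2-\Big|\sum_{k=1}^Kq(A_k)\Big|^2 .$$

**Theorem 8.** *Let $h\ge2$ and $r\ge2$, and let Assumption 1 hold. The following are true for all large $t$.*

*(i) If $m\le\kappa\log_2t$ for a fixed $\kappa<h(1-1/r)$, every estimator finds $(A_1,\dots,A_h)$ up to order with probability $O(t^{r\kappa-h(r-1)})$.*

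*(ii) If $m\ge4^h\log_2t$, then with probability $1-O(t^{-1/3})$ the aggregate determines $(A_1,\dots,A_h)$ up to order.*

*(iii) If $h=K\ge3$ and $m\ge2^{rK^2}\log_2t$, then with probability $1-O(t^{-1/3})$ the number $\tilde d$ determines the matrix $[A_k(x)]$ up to a permutation of its rows and a permutation of its columns.*

In (ii) and (iii), exhaustive search performs the recovery in time polynomial in $t$ and $m$. Part (iii) applies even if a trusted party computes $\tilde d$ and reveals nothing else.

### B. A Useful Lemma

Call $(a_1,\dots,a_h)\in\mathcal A_t^h$ *generic* if both of the following hold.

* (G1) No nonempty subcollection of the $hr$ counts has a product that is a perfect square. Zero counts as a square.
* (G2) If $\sum_xa_{k_x}(x)=t$, then all the indices $k_x$ are equal.

**Lemma 9.** *Under Assumption 1, the count vectors are generic with probability $1-O(t^{-1/3})$.*

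*Proof.* It suffices to consider independent uniform count vectors.

A nonconstant choice $(k_x)$ uses some sensor on a nonempty proper subset of $\mathcal X$. Given the other sensors, the equation in (G2) fixes that sensor's total on this subset. This has probability $O(1/t)$.

For (G1), first discard the event that some count is zero, which has probability $O(1/t)$. Fix a subcollection containing $a_k(x)$, and choose $x'\ne x$. Condition on all counts except $n=a_k(x)$ and $a_k(x')=M-n$. The product is then $Cn$ or $Cn(M-n)$, for a fixed positive integer $C$.

The first expression is a square for at most $\sqrt t$ values of $n$. The second is a square only if $n(M-n)=C'y^2$ for an integer $y\in[0,t]$, where $C'$ is the squarefree part of $C$. Jarník's theorem [16] states that a strictly convex curve in $[0,t]^2$ contains $O(t^{2/3})$ lattice points, with an absolute constant.

There are $O(t^{h(r-1)-1})$ values of the conditioned counts, and $\gg t^{h(r-1)}$ tuples in all. The claim follows. ∎

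### C. Proof of Theorem 8

For (i), the aggregate takes $O(t^{r\kappa})$ values. For each value, an estimate is correct for at most $h!$ tuples. Now apply Assumption 1.

For (ii) and (iii), assume that the true tuple is generic. We use two classical facts.

The first is the norm bound [11]. Let $\xi=\sum_{i=1}^s\pm\sqrt{n_i}\ne0$, with integers $0\le n_i\le M$. Then $\xi$ is an algebraic integer with at most $2^s$ conjugates, each of modulus at most $s\sqrt M$. Its norm is a nonzero integer, so
$$|\xi|\ge(s\sqrt M)^{-(2^s-1)}. \tag{12}$$

The second is that square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ [10]. Suppose that $n_1,\dots,n_s$ are positive with distinct squarefree parts, and that the $n_i'$ are nonnegative integers. Then
$$\sum_{i=1}^s\sqrt{n_i}=\sum_{i=1}^s\sqrt{n_i'}\quad\Longrightarrow\quad(n_i')\text{ is a permutation of }(n_i). \tag{13}$$
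Indeed, each of the $s$ squarefree parts must occur on the right, so each occurs exactly once and with the same coefficient.

*Part (ii).* Let $(a_k')$ have the same aggregate as $(a_k)$. For each $x$, the sums $\sum_k\sqrt{a_k(x)/t}$ and $\sum_k\sqrt{a_k'(x)/t}$ differ by at most $2h\varepsilon\ll t^{-4^h}$. By (12), a nonzero difference would be $\gg t^{-4^h/2}$. Hence the sums are equal for large $t$.

By (G1) and (13), each column $(a_k'(x))_k$ is a permutation of the true column. By (G2), each $a_k'$ is one of the true rows. The entries of a column are distinct, so every true row occurs once.

*Part (iii).* By (1),
$$\tilde d=K^2-K-\frac2t\sum_x\sum_{k<l}\sqrt{a_k(x)a_l(x)}+O(\varepsilon).$$
Let $(a_k')$ give the same value of $\tilde d$. Apply (12) with $s=rK(K-1)$ and $M=t^2$. Since $\varepsilon=o(t^{-2^s})$, the two double sums are equal for large $t$. By (G1), the true products $a_k(x)a_l(x)$ have distinct squarefree parts. Hence (13) shows that both matrices give the same list of products.

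Regard each column as a complete graph, with the counts on its vertices and their products on its edges. The three edge labels of any triangle of $(a_k')$ have a square product. By (G1), the three true edges carrying these labels meet every vertex an even number of times, so they also form a triangle. The edge labels of a triangle determine its vertex labels, because $n_1^2=(n_1n_2)(n_1n_3)/(n_2n_3)$.

Thus any three entries in a column of $(a_k')$ are three distinct entries of one true column. All true counts are distinct by (G1), so overlapping triples belong to the same true column. Since $K\ge3$, each column of $(a_k')$ is a permutation of a true column. Different columns have disjoint sets of edge labels, so each true column occurs once. Condition (G2) now identifies the rows, as in part (ii). ∎

## V. Conclusion

Under a diffuse prior, the protection offered by the protocol of [1] depends on its word length. For two honest sensors, $r\ge3$, and all sample sizes outside a set of density zero, the transition occurs at $(2-2/r)\log_2t$ bits. Below it, the probability of a fixed-accuracy estimate has the same order as at constant precision. Above it, the unordered pair of types is exposed. The word length should therefore be bounded from above as well as from below.

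We have not removed the exceptional sample sizes from Theorem 3, and for $h\ge3$ the bounds of Theorem 8 do not match. The results are asymptotic for a fixed alphabet, so they make no claim about the finite-length simulation in [1].

## Appendix A: Proof of Lemma 6

### Standard estimates

We use the following four results.

*(S1) Counts and fourth moments.* For finitely many reals $\xi_n$, let $E(Y)$ count the quadruples with $|\xi_{n_1}+\xi_{n_2}-\xi_{n_3}-\xi_{n_4}|\le1/Y$. If $|c_n|\le1$ and $\mathcal J$ is an interval of length $O(Y)$, then
$$\int_{\mathcal J}\Big|\sum_nc_ne(y\xi_n)\Big|^4dy\ \ll\ YE(Y)\ \ll\ \int_{-Y}^Y\Big|\sum_ne(y\xi_n)\Big|^4dy .$$
For the first inequality, majorize the indicator of $\mathcal J$ by $O(1)$ translates of $\big(\sin(\pi y/Y)/(\pi y/Y)\big)^2$ and expand. For the second, insert the weight $(1-2|y|/Y)_+$. Its Fourier transform is nonnegative, and is $\gg Y$ on $[-1/Y,1/Y]$.

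*(S2) The Robert–Sargos bound* [12, Theorem 2]. For an integer $M\ge2$ and $\delta>0$, the number of integer quadruples in $(M,2M]$ with $|\sqrt{n_1}+\sqrt{n_2}-\sqrt{n_3}-\sqrt{n_4}|\le\delta\sqrt M$ is $\ll_\eta M^\eta(M^2+\delta M^4)$.

For the next two results, let $g$ be a real $C^4$ function on an interval $\mathcal J$ of length $O(U)$, where $U\ge1$. Assume $|g''|\asymp Y/U^2$, $g^{(3)}\ll Y/U^3$, and $g^{(4)}\ll Y/U^4$.

*(S3) Second derivative test* [17, Theorem 2.2]:
$$\sum_{n\in\mathcal J}e(g(n))\ll\sqrt Y+U/\sqrt Y.$$

*(S4) Van der Corput transform* [18, Lemma 5.5.3]. With $g'(n_j)=j$, and with the sign being that of $g''$,
$$\sum_{n\in\mathcal J}e(g(n))=\sum_{j\in\mathbb Z\cap g'(\mathcal J)}\frac{e(g(n_j)-jn_j\pm\frac18)}{|g''(n_j)|^{1/2}}+O\Big(\frac U{\sqrt Y}+\log\Big(2+\frac YU\Big)\Big).$$

Now fix a constant $C\ge1$. For $\alpha\in\{1/2,-1\}$ and $U\ge1$, let $E_\alpha(U,\theta,Y)$ count the quadruples in $(\mathbb Z+\theta)\cap[U/C,CU]$ with
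$$|x_1^\alpha+x_2^\alpha-x_3^\alpha-x_4^\alpha|\le U^\alpha/Y .$$
All bounds below hold for every fixed $C$, uniformly in the shifts. Split the range into $O(1)$ dyadic pieces, and use (S1), (S2), and Minkowski's inequality. This gives
$$E_{1/2}(U,0,Y)\ll_\eta U^\eta(U^2+U^4/Y). \tag{14}$$

### Passing between the two exponents

Let $(\alpha,\beta)$ be $(1/2,-1)$ or $(-1,1/2)$. For an interval $J\subseteq[U/C,CU]$, put
$$f(y)=\sum_{x\in(\mathbb Z+\theta)\cap J}e\big(y(x/U)^\alpha-\varphi x\big).$$
By (S3) and the trivial bound,
$$|f(y)|\ll U/\sqrt{1+|y|}\qquad(|y|\le U). \tag{15}$$

We claim that, for $U\le Y\le U^2$ and $V=Y/U$,
$$\int_{Y\le|y|\le2Y}|f|^4\ll\frac{U^4\log^4(2U)}{Y}\Big(1+\max_\pm E_\beta(V,\pm\varphi,Y)\Big), \tag{16}$$
where $E_\beta$ is defined with a larger constant $C'$ that depends only on $C$.

By conjugation, it suffices to treat $Y\le y\le2Y$. Apply (S4) with $x=n+\theta$. The stationary points satisfy
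$$\alpha yx^{\alpha-1}U^{-\alpha}=j+\varphi .$$
Put $\xi=|j+\varphi|$. Then $\xi\in[V/C',C'V]$. It lies in $\mathbb Z+\varphi$ if $\alpha=1/2$, and in $\mathbb Z-\varphi$ if $\alpha=-1$.

Substituting the stationary point gives
$$g(n_j)-jn_j=v(y)(\xi/V)^\beta+j\theta,\qquad v(y)=\begin{cases}y^2/(4Y),&\alpha=1/2,\\ 2\sqrt{yY},&\alpha=-1.\end{cases}$$
In both cases $v'(y)\asymp1$. At the stationary point, $|g''|=|\alpha-1|\xi/x$. Hence $|g''|^{-1/2}$ is a constant times $U/\sqrt Y$, times a power of $y/Y$, times a power of $\xi/V$. It follows that
$$|f(y)|\ll\frac U{\sqrt Y}\Big(\log(2U)+\max_{J'}\Big|\sum_{\xi\in J'}c_\xi\,e\big(v(y)(\xi/V)^\beta\big)\Big|\Big).$$
Here $J'$ ranges over the subintervals of $[V/C',C'V]$, and the coefficients $c_\xi$ are bounded and independent of $y$.

Number the points $\xi$ consecutively. Each $J'$ is then a disjoint union of $O(\log 2U)$ dyadic blocks. The fourth power of the maximum is therefore at most $O(\log^3 2U)$ times the sum of the fourth powers of all dyadic block sums.

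Change variables from $y$ to $v$, and apply (S1) to each block. The blocks of one size are disjoint, so their quadruple counts add up to at most $E_\beta(V,\pm\varphi,Y)$. There are $O(\log2U)$ sizes. This proves (16).

### Completion of the proof

First take $\alpha=-1$, $\varphi=0$, and $J=[U/C,CU]$, with any shift $\theta$. For $U\le Y\le U^2$ we have $V^2\le Y$, so (14) gives $E_{1/2}(V,0,Y)\ll_\eta V^{2+\eta}$. Hence the right side of (16) is $\ll_\eta U^{2+\eta}Y$.

By (15), the range $|y|\le U$ contributes $O(U^4)$ to the fourth moment. Summing over dyadic $Y$ and using (S1), we obtain
$$E_{-1}(U,\theta,U^2)\ll U^{-2}\int_{|y|\le U^2}|f|^4\ll_\eta U^{2+\eta}, \tag{17}$$
uniformly in $\theta$.

Now take $\alpha=1/2$, $\theta=0$, and $U=T$, with any $\varphi$. The first claim of Lemma 6 is (15). For $T\le Y\le T^2$ we again have $V^2\le Y$, so (17) gives
$$E_{-1}(V,\pm\varphi,Y)\le E_{-1}(V,\pm\varphi,V^2)\lesssim V^2 .$$
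Then (16) bounds the fourth moment by $\lesssim T^4V^2/Y=T^2Y$. For $Y>T^2$, the same bound follows directly from (S1) and (14). ∎

## Appendix B: Proof of Lemma 7

The diagonal has $O(T^2)$ points. They lie on $O(T)$ lines, each containing $O(T)$ of them. This proves both bounds on $D$.

For the other bounds we use
$$\psi(s)\le\sum_{j\ge1}e^{-\pi(j-1)^2}\,1\{|s|\le j\}. \tag{18}$$

### Proof of (2)

By (14), the number of $\gamma\in I^4$ with $|\Delta|\le j/T$ is $\lesssim jT^3$. Hence (18) gives
$$\|\lambda\|_{\rm F}\le\sum_\gamma\lambda(\gamma)\lesssim\delta T^4=T^2R .$$

The function $\psi$ is its own Fourier transform, so
$$\widehat{(\mu-\lambda)}(\theta)=\delta\int_{\mathbb R}\big[\psi(\delta y)-\psi(y/T)\big]f_1(y)f_2(y)\overline{f_3(y)f_4(y)}\,dy,$$
where each $f_i$ is a sum of the kind in Lemma 6. Since $\delta\le1/T$, the bracket lies between $0$ and $\min\{\pi y^2/T^2,\psi(\delta y)\}$. Also, $|f_1f_2f_3f_4|\le\frac14\sum_i|f_i|^4$.

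By Lemma 6, the range $|y|\le T$ contributes
$$\ll\delta\int_{-T}^T\frac{y^2}{T^2}\cdot\frac{T^4}{(1+|y|)^2}\,dy\ll\delta T^3\le T^2 .$$
The remaining range contributes
$$\lesssim T^2\sum_{k\ge0}2^k\delta T\,\psi(2^k\delta T)\ll T^2 .$$
This proves (2).

### Proof of (3)

For $W\ge1$, let $\Gamma_W$ be the set of non-diagonal $\gamma\in I^4$ with $|\Delta(\gamma)|\le W/T^2$. By (14), $|\Gamma_W|\lesssim T^2W$. We show that
$$\|1_{\Gamma_W}\|_{\rm L}^2\lesssim T^2W+TW^2+W^3. \tag{19}$$

The integers $p,d,d'$ of Lemma 5 are constant on each line and determine it. They are all $O(T)$ on lines that meet $I^4$. From $d^2-d'^2=(d-d')(d+d')$, the number of pairs $(d,d')$ with $0<|d^2-d'^2|\le Z$ is $O(Z\log T)$. There are also $O(T)$ pairs with $d^2=d'^2$.

Along a line, $\omega$ increases by at least $4$ at each step, because
$$(\partial_a+\partial_b)(\sqrt a+\sqrt b)^2=\frac{(\sqrt a+\sqrt b)^2}{\sqrt{ab}}\ge4 .$$
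By Lemma 5, a line with $p\ne0$ therefore contains $O(1+W/|p|)$ points of $\Gamma_W$. We divide the lines that meet $\Gamma_W$ into three classes.

* Lines with $|p|\ge W$ contain $O(1)$ points each. They contribute $\ll|\Gamma_W|\lesssim T^2W$.
* Lines with $0<|p|<W$ satisfy $|d^2-d'^2|\ll|p|T+W$. They contribute
$$\lesssim\sum_{0<|p|\le4T}(|p|T+W)\frac{W^2}{p^2}\lesssim TW^2+W^3 .$$
* Lines with $p=0$ satisfy $0<|d^2-d'^2|\ll W$. There are $\lesssim W$ of them, each with $O(T)$ points. They contribute $\lesssim T^2W$.

This proves (19). For $W=jR$ with $R\le T$, the right side of (19) is $\ll j^3T^2R$. The norm $\|\cdot\|_{\rm L}$ is monotone on nonnegative functions, so (18) and the triangle inequality give $\|\mu-D\|_{\rm L}\lesssim TR^{1/2}$.

Finally, apply this bound with $R=T$ and add the diagonal. It follows that $\psi(T\Delta)$, restricted to the product of intervals, has norm $\lesssim T^{3/2}$. Multiplying by $\delta T=R/T$ gives $\|\lambda\|_{\rm L}\lesssim T^{1/2}R$. ∎
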